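# BFGS directions in an interior point filter line search method: limits of the descent property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the three-component filter method of Costa and Fernandes needs the BFGS direction to decrease the norm of the gradient of the Lagrangian. We study how far this holds when the method reduces to BFGS with an Armijo test on the gradient norm.

On a strictly convex quadratic with extreme eigenvalues $\ell\le L$ and initial matrix $\beta I$, $\beta\ge L$, descent holds for all step lengths if $(\sqrt{L/\ell}-1)(\sqrt{\beta/\ell}-1)<2$. It fails for some starting point and acceptable step lengths if this product exceeds 2. If $L/\ell\le3$, a line search with a fixed number of halvings breaks down, for all large $\beta$, from every starting point whose gradient involves at least three distinct eigenvalues.

For functions whose Hessians lie within a small $\varepsilon$ of the identity, with an exact initial Hessian and unit first trial steps, the earliest loss of descent takes $\Theta(\varepsilon^{-4})$ iterations in three or more variables and $\Theta(\varepsilon^{-5})$ in two. After one redundant constraint is added, each of our breakdowns stops the full filter method, with fixed barrier parameter, at a nonstationary point.

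**Keywords:** nonlinear programming, interior point method, filter method, BFGS update

**PACS:** 02.60.Pn

## INTRODUCTION

In this paper we examine the descent property behind the interior point method of Costa and Fernandes [1] for the problem

$$\min_{x\in R^n}F(x)\quad\text{s.t.}\quad h(x)\ge0. \tag{1}$$

That method combines the filter techniques of [2, 3] with BFGS approximations to the Hessian, and measures optimality by the gradient of the Lagrangian. Theorem 2(ii) and Lemma 2 of [1] assert that the search direction decreases this measure. This is true for the exact Hessian. We show that it is false for BFGS, and we find what conditioning and initialization can recover.

It is well known that quasi-Newton directions need not decrease a residual norm, and this has motivated modified line searches and updates [4, 5, 6]. For two arbitrary positive definite matrices, Strang [7] found the condition numbers that keep their symmetrized product positive definite. In a BFGS run, however, the matrix and the gradient are generated together, and every earlier step must have passed the line search. We know of no earlier sharp results for such runs. The abstract summarizes our three theorems, all of which concern exact arithmetic.

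Our planar calculations extend the unit-step analysis of Powell [8]. Our matrix estimates start from those of Fletcher [9] and Byrd and Nocedal [10]. The potential of [10] grows by $O(\varepsilon^2)$ per update and controls only the logarithm of the norm of the inverse matrix. It therefore guarantees descent for about $\varepsilon^{-2}\log(1/\varepsilon)$ iterations, and a different potential is needed for the exact orders. We realize prescribed gradients by disjoint smooth corrections of a quadratic, as is done for convergence rates in [11, 12].

## THE METHOD AND ITS REDUCED ITERATION

This section recalls the part of [1] that we need. Fix the barrier parameter $\mu>0$. Let $w>0$ be the slacks, $y>0$ the multipliers, $A$ the Jacobian of $h$, and $W=\mathrm{diag}(w_i)$. The residuals are

$$\sigma=\nabla F-A^Ty,\qquad(\gamma_w)_i=\mu/w_i-y_i,\qquad\rho=w-h(x),$$

and the direction solves

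$$B\Delta x-A^T\Delta y=-\sigma,\qquad A\Delta x-\Delta w=\rho,\qquad\Delta y+\mu W^{-2}\Delta w=\gamma_w.$$

If $s$ is the step in $x$ and $z$ is the change in the gradient of the Lagrangian, the positive definite matrix $B$ is replaced by

$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{z^Ts}. \tag{2}$$

The filter components are $\theta_{feas}=\|\rho\|$, $\theta_c=\|\gamma_w\|$ and $\theta_{op}=\frac12\|\sigma\|^2$. The trial steps form any decreasing sequence in $(0,1]$ compatible with positivity.

We need the acceptance rule only at points where $\theta_{feas}=\theta_c=0$. If the slope of $\theta_{op}$ is negative there, an Armijo test with constant $\eta_o\in(0,\frac12)$ decides, and the filter is not augmented. Otherwise a trial point can be accepted only if it keeps $\theta_{feas}=0$, keeps $\theta_c=0$, or does not increase $\theta_{op}$. The initial filter contains no point with $\theta_{feas}=0$. When the trial step becomes too small, a restoration phase tries to decrease $\theta_{feas}$ or $\theta_c$.

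Now put

$$g_k=\nabla F(x_k),\quad\theta(x)=\tfrac12\|\nabla F(x)\|^2,\quad d_k=-B_k^{-1}g_k,\quad D_k=g_k^T\nabla^2F(x_k)d_k.$$

The *reduced iteration* sets $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first trial step satisfying

$$\theta(x_k+\alpha d_k)\le\theta(x_k)+\eta_o\alpha\min\{D_k,0\}, \tag{3}$$

and applies (2) with $z=g_{k+1}-g_k$. It *breaks down* at iteration $N$ if $D_k<0$ for $k<N$, $g_N\ne0$, and one of the following occurs:

- $D_N>0$ and $\theta(x_N+\alpha d_N)>\theta(x_N)$ for all $\alpha\in(0,1]$. We call this an *ascent breakdown*.
- The list of trial steps is finite, and all of them violate (3).

The following lemma transfers a breakdown to the full method. The added constraint, which is not concave, prevents a step from being accepted merely because a zero measure stays zero.

**Lemma 1** *Let $F\in C^\infty$, and let the reduced iteration break down at iteration $N$. There is a positive function $h\in C^\infty(R^n)$ for which the method of [1], started at $(x_0,w_0,y_0)=(x_0,1,\mu)$ with the same $B_0$ and trial steps, generates the same $x_0,\dots,x_N$ and then rejects every trial step. At the last iterate $\theta_{feas}=\theta_c=0<\theta_{op}$.*

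*Proof.* Take a smooth, compactly supported $\chi$ with values in $[0,1]$, equal to 1 near $x_N$ and to 0 near the earlier iterates. For small $\zeta>0$ let

$$h(x)=1+\zeta\chi(x)(t+t^2),\qquad t=g_N^T(x-x_N).$$

For $k<N$ we get $\Delta x=d_k$ and $\Delta w=\Delta y=0$. The finitely many rejected steps remain rejected for small $\zeta$. The accepted steps remain accepted, because the only change at an accepted point is $\sigma_N=(1-\mu\zeta)g_N$.

As $\zeta\to0$, $\Delta x_N\to d_N$. Hence $t<0$ at every trial point of iteration $N$. There $w=1+\zeta t$ and $y=\mu(1-\zeta t)$, so

$$\gamma_w=\frac{\mu\zeta^2t^2}{1+\zeta t}>0,\qquad\rho=\zeta\big(t-\chi(x)(t+t^2)\big)<0.$$

Acceptance therefore requires (3) for $\theta_{op}$. Along the direction, $\theta_{op}$ converges in $C^1[0,1]$ to $\theta(x_N+\alpha d_N)$. Both kinds of breakdown persist under such a perturbation. ∎

The restoration phase has nothing to decrease at this point. Assumptions A1–A4 of [1] ask for smoothness, boundedness and uniform positive definiteness along the run, and they hold because the run is finite. From now on we study the reduced iteration.

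We will use the Kantorovich inequality in the following form. If $S$ is positive definite with condition number $K$, the largest angle between a vector and its image under $S$ is

$$\vartheta(K)=\arctan\sqrt K-\arctan\frac1{\sqrt K},\qquad\cos\vartheta(K)=\frac{2\sqrt K}{1+K}. \tag{4}$$

In the plane of two extreme eigenvectors, this angle is attained in both senses of rotation.

## BREAKDOWN ON CONVEX QUADRATICS

In this section $F(x)=\frac12x^TQx$, where $Q$ has extreme eigenvalues $0<\ell\le L$, and $B_0=\beta I$. Equivalently, $B_0=I$, which is one of the choices in [1], and the objective is $F/\beta$.

Put $p_k=Q^{1/2}x_k$ and $M_k=Q^{1/2}B_k^{-1}Q^{1/2}$. Then $M_0=Q/\beta$, $\theta=\frac12p^TQp$ and $D=-p^TQMp$. With $\hat s=Mp/\|Mp\|$, one iteration reads

$$p^+=p-\alpha Mp,\qquad M^+=(I-\hat s\hat s^T)M(I-\hat s\hat s^T)+\hat s\hat s^T, \tag{5}$$

and (3) is equivalent to

$$\alpha\,p^TMQMp\le2(1-\eta_o)\,p^TQMp. \tag{6}$$

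Since $\theta$ is strictly convex, $D>0$ means an ascent breakdown.

The next lemma describes (5) in a plane.

**Lemma 2** *Let $e,e'$ be orthonormal, let $M=ee^T+\nu e'e'^T$ with $0<\nu<1$, and let $p$ be a positive multiple of $e+\xi e'$ with $\xi>0$. For $0<\alpha\le1$, the pair $(M^+,p^+)$ has the same form in the frame turned from $e$ towards $e'$ by $\arctan(\nu\xi)$, with*

$$1-\nu^+=\frac{1-\nu}{1+\nu^2\xi^2},\qquad\xi^+=\frac{(1-\nu)\xi}{1-\alpha+\nu(1-\alpha\nu)\xi^2}. \tag{7}$$

*The vector $p$ turns in the same sense by less than $\pi/2$, and $(1-\alpha)\|p\|\le\|p^+\|\le(1-\alpha\nu)\|p\|$.*

*Proof.* Take $p=(1,\xi)$ in the old frame. Then $p^+=(1-\alpha,(1-\alpha\nu)\xi)$, which gives the last two claims. The new frame consists of the normalized vectors $(1,\nu\xi)$ and $(-\nu\xi,1)$. By (5), these are eigenvectors of $M^+$. The first has eigenvalue 1, and the eigenvalue of the second is its Rayleigh quotient for $M$. Projecting $p^+$ on them gives $\xi^+$. ∎

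Part (i) of the following theorem is Strang's bound [7] applied to (5). Part (ii) shows that BFGS itself can approach the extremal configuration, although $M_0$ commutes with $Q$. It uses the fact, familiar from [13], that many projections on slowly turning lines act almost as a rotation.

**Theorem 1** *Let $\beta\ge L$, $\kappa=L/\ell$ and $K=\beta/\ell$.*

*(i) If $(\sqrt\kappa-1)(\sqrt K-1)<2$, there is $c>0$ such that $D_k\le-c\,\theta(x_k)$ for all starting points, step lengths and $k$. With trial steps $1,\frac12,\frac14,\dots$, the iteration converges linearly.*

*(ii) If $(\sqrt\kappa-1)(\sqrt K-1)>2$, there are a starting point and first trial steps in $(0,1]$, all accepted, that lead to an ascent breakdown.*

*In particular, for $B_0=LI$ the threshold is $\kappa=3+2\sqrt2$.*

*Proof.* Since $\tan\vartheta(K)=(K-1)/(2\sqrt K)$, the number $\vartheta(\kappa)+\vartheta(K)-\pi/2$ has the sign of

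$$(\kappa-1)(K-1)-4\sqrt{\kappa K}=(\sqrt{\kappa K}-1)^2-(\sqrt\kappa+\sqrt K)^2.$$

This is also the sign of $(\sqrt\kappa-1)(\sqrt K-1)-2$.

(i) By (5), the spectrum of every $M_k$ lies in $[1/K,1]$. The angle between $Qp_k$ and $M_kp_k$ is thus at most $\vartheta(\kappa)+\vartheta(K)<\pi/2$, which gives the bound on $D_k$. By (6), all steps below a fixed positive number are acceptable. Linear convergence follows.

(ii) Let $e_L,e_\ell$ be unit eigenvectors of $Q$ for $L,\ell$. We work in their invariant plane. Take $p_0=e_L+\zeta e_\ell$ with $\zeta>0$ small, and $\alpha_0=\frac12$. This step satisfies (6). Afterwards Lemma 2 applies with $\nu=1/K+O(\zeta^2)$ and $0<\xi=O(\zeta)$.

As $\alpha$ runs from 0 to 1, $\xi^+$ runs continuously from a value below $\xi$ to $1/(\nu\xi)$. We may therefore choose either $\xi^+=\xi$ or $\xi^+=\sqrt K$. Both steps satisfy (6), since $Mp=p+O(\xi)\|p\|$ and $\eta_o<\frac12$.

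Repeat the choice $\xi^+=\xi$. Each step turns the frame by an angle of order $\xi$ and changes $\nu$ by $O(\xi^2)$. In $O(1/\xi)$ steps we thus come within $\xi$ of any orientation, while $\nu=1/K+O(\zeta)$.

Choose $p^*$ such that $Qp^*$ lies ahead of $p^*$ by $\vartheta(\kappa)$, in the sense of the rotation. Stop when $e+\sqrt Ke'$ is within angle $\xi$ of $p^*$, and take one step with $\xi^+=\sqrt K$. Now $Qp$ is ahead of $p$ by $\vartheta(\kappa)+O(\zeta)$, and $Mp$ is behind $p$ by $\vartheta(K)+O(\zeta)$. For small $\zeta$ the sum lies in $(\pi/2,\pi)$, so $D>0$. ∎

Part (ii) uses a special starting point and the freedom in the trial steps that [1] allows. The next result needs neither.

**Theorem 2** *Let the trial steps be $1,\frac12,\dots,2^{-J}$, for any fixed $J$. Suppose that $g_0$ has nonzero components in at least three distinct eigenspaces of $Q$, and that*

$$\|g_0\|^4\ge\tfrac34\,(g_0^TQg_0)(g_0^TQ^{-1}g_0). \tag{8}$$

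*Then the iteration breaks down for every sufficiently large $\beta$. As $\beta\to\infty$, the index of the breakdown stays bounded and the final gradient stays bounded away from zero. Condition (8) holds for every $g_0$ if $L/\ell\le3$.*

*Proof.* Put $\delta=1/\beta$ and

$$q_1=\frac{Qp_0}{\|Qp_0\|},\quad P=I-q_1q_1^T,\quad b=Pp_0,\quad q_2=\frac{PQb}{\|PQb\|},\quad c_i=q_i^Tp_0.$$

The vectors $p_0,Qp_0,Q^2p_0$ are independent. Hence $b\ne0$, $c_1>0$ and $c_2=b^TQb/\|PQb\|>0$. Since $PQb=-c_1PQq_1$, the vectors $q_1,q_2$ form an orthonormal basis of $\Pi=\mathrm{span}\{Qp_0,Q^2p_0\}$. The component $\bar p$ of $p_0$ orthogonal to $\Pi$ is nonzero. Condition (8) says that $c_1^2\ge\frac34\|p_0\|^2$, and (4) gives the last claim of the theorem.

*Passing to a limit.* Suppose that along a sequence $\delta\to0$ the index of breakdown, taken as infinite if there is none, tends to infinity. A diagonal extraction makes each $\alpha_k$ eventually constant. The induction below shows that each $(p_k,M_k)$ converges and that the limit of $p_k$ lies in $\bar p+\Pi$. In particular, these runs do not reach the solution in a bounded number of steps.

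The limits satisfy (6) with $\alpha=\alpha_k$. Moreover, $\alpha_k=1$ whenever they satisfy (6) strictly for $\alpha=1$. The map (5) is continuous where $Mp\ne0$, so only steps whose direction tends to zero need a separate calculation.

For small $\delta$ we have $\alpha_0=1$, and

$$p_1=p_0-\delta Qp_0,\qquad M_1=q_1q_1^T+\delta PQP.$$

*Case $\alpha_1\le\frac12$.* As long as no unit step occurs, the limits are $M_k=q_1q_1^T$ and $p_k=b+t_kq_1$, where $t_1=c_1$ and $t_{k+1}=(1-\alpha_k)t_k$. From $b^TQp_0=0$ we get $q_1^TQb=-b^TQb/c_1<0$. Thus (6) becomes

$$\alpha\le2(1-\eta_o)(1-\omega/t_k)$$

for a constant $\omega>0$. The right side is at most 1 for $k=1$ and decreases strictly with $k$, so no later step is a unit step. Then $t_k\to0$ and the right side becomes negative, a contradiction.

*Case $\alpha_1=1$.* Now $p_2=(I-M_1)p_1$ is orthogonal to $q_1$, and $p_2=b+O(\delta)$. At iteration 1 we have $\hat s=q_1+\delta PQb/c_1+O(\delta^2)$, so $M_2=\hat s\hat s^T+\delta PQP+O(\delta^2)$. Therefore

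$$M_2p_2=\delta\,\frac{\|PQb\|}{c_1}\,(c_2q_1+c_1q_2)+O(\delta^2). \tag{9}$$

It follows that $p_3\to\bar p+c_2q_2$ and $M_3\to ee^T+\nu_3e'e'^T$. Here $e,e'$ are the normalized vectors $c_2q_1+c_1q_2$ and $-c_1q_1+c_2q_2$, and

$$\tfrac34<\nu_3=\frac{c_1^2}{c_1^2+c_2^2}<1.$$

For $k\ge3$ the limits are therefore $p_k=\bar p+u_k$, where $u_k\in\Pi\setminus\{0\}$ evolves as in Lemma 2. Since $\alpha_k\ge2^{-J}$, we have $u_k\to0$.

Let $f$ be the projection of $Q\bar p$ on $\Pi$. It is nonzero, because

$$0=\bar p^TQp_0=\bar p^TQ\bar p+f^T(p_0-\bar p).$$

The values of $\theta$ decrease to $\frac12\bar p^TQ\bar p$, so

$$f^Tu_k\ge-\tfrac12u_k^TQu_k. \tag{10}$$

The vectors $u_k$ turn in one sense, by less than $\pi/2$ at a time. If their total rotation were infinite, they would come within angle $\pi/4$ of $-f$ infinitely often, contradicting (10). Hence $u_k/\|u_k\|\to\bar u$, with $f^T\bar u\ge0$.

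The frames then also have finite total rotation, so $\xi_k\to0$. A unit step gives $\xi_{k+1}=1/(\nu_k\xi_k)$. Consequently $\alpha_k\le\frac12$ for all large $k$, and Lemma 2 gives

$$\xi_{k+1}\le2(1-\nu_3)\xi_k,\qquad\|u_{k+1}\|\ge\tfrac12\|u_k\|.$$

As $2(1-\nu_3)<\frac12$, we obtain $\sum_{j\ge k}\xi_j=o(\|u_k\|)$. This sum bounds the angle between $u_k$ and $\bar u$. Thus both $u_k$ and $M_kp_k$ equal $\|u_k\|\bar u+o(\|u_k\|^2)$, and

$$p_k^TQM_kp_k=\|u_k\|f^T\bar u+(1+o(1))\,p_k^TM_kQM_kp_k.$$

So (6) holds strictly for $\alpha=1$ and large $k$. This contradicts $\alpha_k\le\frac12$.

The index of breakdown is therefore bounded for large $\beta$. Applying the same induction to subsequences with a constant index shows that all limits of breakdown points lie in $\bar p+\Pi$. This plane does not contain the origin. ∎

Formula (9) also gives a small explicit example. It yields

$$D_2=\delta\|PQb\|^2(c_2^2/c_1^2-1)+O(\delta^2).$$

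Take $Q=\mathrm{diag}(1,9)$, $x_0=(9,1)$ and the value $\eta_o=10^{-4}$ used in [1]. At $k=1$ the limit of (6) is $1.64\,\alpha\le2(1-\eta_o)$, and $c_2/c_1=4/3$. For large $\beta$, two unit steps are thus followed by an ascent breakdown.

## BREAKDOWN FROM AN EXACT INITIAL HESSIAN

The other initialization in [1] uses the Hessian of $F$, which removes the scaling effect of Theorem 2. In this section we allow nonquadratic functions, under the following assumptions:

**B1** *$F\in C^2(R^n)$, $\|\nabla^2F(x)-I\|\le\varepsilon$ for all $x$, and $\|B_0-I\|\le\varepsilon$.*

**B2** *The first trial step of every iteration is 1.*

The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $\eta_o$, and never on $n$. We use the potential

$$\Phi(B)=\mathrm{tr}\,\phi(B),\qquad\phi(\lambda)=|\lambda-\lambda^{-1}-2\log\lambda|.$$

Here $\phi'(\lambda)=(1-1/\lambda)|1-1/\lambda|$ and $\phi''(\lambda)=2|\lambda-1|/\lambda^3$. Also

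$$\max\{\|B\|,\|B^{-1}\|\}\le C(1+\Phi(B)). \tag{11}$$

In the next two lemmas $B^+$ is given by (2), with $\|s\|=1$ and $\|z-s\|\le\tau\le\frac14$. We write $v=Bs$ and $a=\min\{1,\|v-s\|\}$. The first lemma applies to every update.

**Lemma 3** *$\Phi(B^+)\le\Phi(B)-a^3/128+C\tau+C\tau^2\|B^{-1}\|$.*

*Proof.* Let $q=v^Ts$, $R=B-vv^T/q$ and $\bar B=R+ss^T$. Note that $Rs=0$.

We first compare $B$ with $\bar B$. Let $N_B(\lambda)$ count the eigenvalues of $B$ above $\lambda$. By interlacing, $N_B-N_R\in\{0,1\}$. Also $N_{\bar B}-N_R$ equals 1 on $(0,1)$ and 0 on $(1,\infty)$. Hence $N_B-N_{\bar B}=\mathrm{sign}(\lambda-1)$ on a set $\Lambda$, and the difference vanishes elsewhere.

For $\psi(\lambda)=\lambda-1-\log\lambda$, the identity $\det\bar B=\det B/q$ gives

$$\int_\Lambda|\psi'|=\mathrm{tr}\,\psi(B)-\mathrm{tr}\,\psi(\bar B)=\psi(q)+\frac{\|v-qs\|^2}{q}\ge\frac{a^2}8.$$

The inequality uses $\psi(q)\ge(q-1)^2/8$ for $q\le2$, and $\psi(q)>1/8$ for $q>2$. Now $|\phi'|=|\psi'|^2$, and the set where $|\psi'|\le a/8$ has length at most $3a/8$. Thus

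$$\Phi(B)-\Phi(\bar B)=\int_\Lambda|\psi'|^2\ge\frac a8\Big(\frac{a^2}8-\frac{3a^2}{64}\Big)\ge\frac{a^3}{128}.$$

To compare $\bar B$ with $B^+$, write $\phi(\lambda)=\lambda+\lambda^{-1}+\phi_0(\lambda)$. Then $|\lambda\phi_0'(\lambda)|\le2$. Put $\hat z=z/\sqrt{z^Ts}$ and $\tilde z=z/(z^Ts)$, both within $C\tau$ of $s$. Formula (2) and its inverse form give

$$\mathrm{tr}\,B^+-\mathrm{tr}\,\bar B=\|\hat z\|^2-1,$$

$$\mathrm{tr}\,(B^+)^{-1}-\mathrm{tr}\,\bar B^{-1}=(\tilde z-s)^TB^{-1}(\tilde z-s)+\frac1{z^Ts}-1.$$

Finally, let $T_t=I+t(\hat z-s)s^T$. The path $B_t=T_t\bar BT_t^T$, $0\le t\le1$, joins $\bar B$ to $B^+$, and

$$\frac d{dt}\mathrm{tr}\,\phi_0(B_t)=2\,\mathrm{tr}\big(B_t\phi_0'(B_t)\dot T_tT_t^{-1}\big)\le C\tau,$$

because $\dot T_tT_t^{-1}$ has rank one and norm at most $C\tau$. Adding the estimates proves the lemma. ∎

After a unit step, $z-Bs$ is the new gradient. The next lemma uses this link between consecutive directions to remove the errors of first and second order.

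**Lemma 4** *Suppose that $r=z-v$ is a multiple of $B^+s_+$, where $\|s_+\|=1$, and let $a_+=\|B^+s_+-s_+\|$. There is $c_0>0$ such that, if $a$ and $a_+$ are below an absolute constant,*

$$\Phi(B^+)\le\Phi(B)-c_0\|r\|^3+C\big(\tau a_+\|r\|+a_+^2\|r\|^2+\tau^2\|r\|\big).$$

*Proof.* We may assume $r\ne0$. The matrix

$$E=B^+-B=\frac1{v^Ts}\Big(zr^T+rz^T-rr^T-\frac{r^Ts}{z^Ts}zz^T\Big)$$

has rank at most two, and satisfies $Es=r$ and $\|E\|\le C\|r\|$.

Let $X=\phi'(B^+)$, so that $B^+XB^+=(B^+-I)|B^+-I|$. We have $z=B^+s$ and $r=tB^+s_+$ with $|t|\le2\|r\|$. Hence

$$|z^TXz|\le\tau^2,\qquad|z^TXr|\le2\tau a_+\|r\|,\qquad|r^TXr|\le4a_+^2\|r\|^2.$$

So $\mathrm{tr}(XE)$ is bounded by the last term in the statement. It remains to prove that

$$Z:=\Phi(B)-\Phi(B^+)+\mathrm{tr}(XE)\ge c_0\|r\|^3.$$

Let $\lambda_i$ and $\lambda_j^+$ be the eigenvalues of $B$ and $B^+$. Let $U_{ij}$ be the inner products of the corresponding orthonormal eigenvectors, and put $t_{ij}=\lambda_j^+-\lambda_i$. As in the usual proof of Klein's trace inequality,

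$$Z=\sum_{i,j}U_{ij}^2\big(\phi(\lambda_i)-\phi(\lambda_j^+)+\phi'(\lambda_j^+)t_{ij}\big),$$

and all terms are nonnegative. From now on keep only the indices with $\lambda_i,\lambda_j^+\le2$. Since $\phi''(\lambda)\ge|\lambda-1|/4$ on $(0,2]$, Taylor's formula with integral remainder gives $Z\ge cS$, where $S=\sum U_{ij}^2|t_{ij}|^3$.

The matrix $Y=(U_{ij}t_{ij})$ is a block of $E$ in the two eigenbases, so it has rank at most two. For $\omega>0$, the matrix $(U_{ij}\sin(t_{ij}/\omega))$ has operator norm at most 1. Indeed, it is the imaginary part of a block of $U$ multiplied on both sides by diagonal unitary matrices. The scalar inequality $t^2\le\omega t\sin(t/\omega)+|t|^3/\omega$ now gives

$$\|Y\|_F^2\le\sqrt2\,\omega\|Y\|_F+S/\omega.$$

Taking $\omega=\|Y\|_F/2$ yields $S\ge\|Y\|_F^3/7$.

Let $P$ and $P_+$ project on the retained eigenvectors of $B$ and $B^+$. Then $\|(I-P)s\|\le a$ and $\|(I-P_+)r\|\le4a_+\|r\|$. Therefore

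$$\|Y\|_F\ge\|P_+EPs\|\ge(1-4a_+-Ca)\|r\|\ge\tfrac12\|r\|.\qquad∎$$

We now show that growth of order $\tau^3$ per update does occur. Call $(s,z)$ a *$\tau$-move* from $B$ to the matrix $B^+$ of (2) if $r=z-Bs\ne0$ and, with $s'=(B^+)^{-1}r$,

$$\|Bs-s\|\le3\tau\|s\|,\qquad\|z-s\|\le3\tau\|s\|,\qquad\|B^+s'-s'\|\le3\tau\|s'\|.$$

**Lemma 5** *Let $0<\tau\le1/50$ and $B=\mathrm{diag}(1,b)$. If $b\ge1$, two $\tau$-moves lead to $\mathrm{diag}(1,b')$ with $b'\ge b+\tau^3/2$. If $0<b\le1$, two $\tau$-moves lead to such a matrix with $1/b'\ge1/b+\tau^3/2$.*

*Proof.* Take $(\xi,\omega)=(\tau/b,\tau)$ in the first case and $(\xi,\omega)=(\tau,-\tau)$ in the second. Put $s=(1,\xi)$, $v=(1,b\xi)$ and $t=b\xi^2$. Both $\xi$ and $b\xi$ lie in $(0,\tau]$.

The pair $(s,(1+\omega)v)$ is a $\tau$-move, since its $s'$ is parallel to $s$. It leads to $B^*=B+\omega vv^T/(1+t)$.

Next use the pair $(e_1,e_1)$, where $e_1=(1,0)$. It leads to $\mathrm{diag}(1,b')$ with

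$$b'=\frac{\det B^*}{B^*_{11}}=b\,\frac{(1+\omega)(1+t)}{1+\omega+t}.$$

For this pair $r=-\omega v/(1+t)$, and $s'$ is parallel to $(1,b\xi/b')$ with $b/b'\le2$. So it is also a $\tau$-move. In the two cases we obtain, respectively,

$$b'-b=\frac{\tau^3}{1+\tau+t},\qquad\frac1{b'}-\frac1b=\frac{\tau^3}{(1-\tau)(1+t)}.\qquad∎$$

We can now determine the order of the earliest loss of descent.

**Theorem 3** *Let $T=\varepsilon^{-5}$ if $n=2$ and $T=\varepsilon^{-4}$ if $n\ge3$. There are $c,C,\varepsilon_0>0$, depending only on $\eta_o$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) Under B1 and B2, $D_k<0$ at every nonstationary iterate with $k\le cT$.*

*(ii) There are $F\in C^\infty$ and $x_0$ satisfying B1 with $B_0=\nabla^2F(x_0)=I$, for which unit steps are accepted until an ascent breakdown occurs at an iteration $N\le CT$.*

*Proof.* (i) Change variables from $x$ to $B_0^{1/2}x$. The initial matrix becomes $I$, the Hessians lie within $\tau=3\varepsilon$ of $I$, and $\theta=\frac12g^TGg$ with $\|G-I\|\le\varepsilon$. Define

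$$a_k=\min\{1,\|B_kd_k-d_k\|/\|d_k\|\}.$$

If $a_k\le\delta<1$, then $\|g_k+d_k\|\le\delta\|d_k\|$ and $\|\nabla F(x_k+d_k)\|\le(\delta+\tau)\|d_k\|$. Both $2\theta(x_k)$ and $-D_k$ equal $(1+O(\delta+\tau))\|d_k\|^2$. Since $\eta_o<\frac12$, for small $\delta$ and $\varepsilon$,

$$a_k\le\delta\quad\Longrightarrow\quad D_k<0\ \text{ and }\ \alpha_k=1. \tag{12}$$

Let $\bar c=\min\{c_0/16,1/256\}$. We claim that

$$\Phi(B_{k+1})-\bar c\,a_{k+1}^3\le\Phi(B_k)-\bar c\,a_k^3+C\tau^3, \tag{13}$$

provided that $g_{k+1}\ne0$ and that $\tau$ and $\tau^2\|B_k^{-1}\|$ are below a suitable constant. The update (2) is unchanged by a common scaling of $s$ and $z$, so we normalize the step.

Suppose first that $a_k,a_{k+1}\le\delta$. By (12), $r$ is a multiple of $g_{k+1}=-B_{k+1}d_{k+1}$, so Lemma 4 applies. Fix $\delta$ small enough that Young's inequality bounds the error term of that lemma by

$$\tfrac12c_0\|r\|^3+\bar c\,a_{k+1}^3+C\tau^3.$$

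Then (13) follows from $a_k^3\le4\|r\|^3+4\tau^3$.

Otherwise $a_k^3+a_{k+1}^3>\delta^3$. The proviso makes the error in Lemma 3 at most $\bar c\,\delta^3$, and that lemma gives (13).

By (11), (13) and induction,

$$\max\{\|B_k\|,\|B_k^{-1}\|\}\le C(1+k\varepsilon^3)\qquad\text{for }k\le c\varepsilon^{-5}.$$

For small $c$ and $\varepsilon_0$, this bound itself maintains the proviso. Hence $\mathrm{cond}(B_k)\le C(1+k\varepsilon^3)^2$. If $n=2$, the secant equation puts one eigenvalue within $\tau$ of 1, so $\mathrm{cond}(B_k)\le C(1+k\varepsilon^3)$.

Finally, $\|G\nabla^2F-I\|\le5\varepsilon$, and (4) gives

$$D_k=g_k^TG\nabla^2F(x_k)d_k\le\big(5\varepsilon-\mathrm{cond}(B_k)^{-1/2}\big)\|g_k\|\|d_k\|.$$

This is negative for $k\le cT$ if $c$ and $\varepsilon_0$ are small.

(ii) *The matrices.* Now let $\tau$ be a small fixed multiple of $\varepsilon$. Starting from $I$, apply Lemma 5 in coordinate planes that contain the first axis. The other diagonal entries do not change. If $n=2$, raise the second entry to at least $16/\tau^2$. If $n\ge3$, raise the second entry to at least $4/\tau$ and lower the third to at most $\tau/4$.

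This takes $J\le CT$ moves $(\hat s_j,\hat z_j)$, with matrices $\hat B_0=I,\dots,\hat B_J$ and $\mathrm{cond}(\hat B_J)\ge16/\tau^2$. By (4), we can choose $\hat s_J$ whose angle with $\hat B_J\hat s_J$ has cosine at most $\tau/2$.

*The run.* For $\zeta>0$ prescribe the gradients

$$g_{2j}=-\zeta^j\hat B_j\hat s_j\quad(j\le J),\qquad g_{2j+1}=\zeta^j(\hat z_j-\hat B_j\hat s_j)\quad(j<J).$$

Starting with $x_0=0$ and $B_0=I$, put $s_k=-B_k^{-1}g_k$, $x_{k+1}=x_k+s_k$ and $z_k=g_{k+1}-g_k$, and update by (2). Let $N=2J$.

As $\zeta\to0$, induction shows that $B_{2j}\to\hat B_j$. Indeed, $\zeta^{-j}(s_{2j},z_{2j})$ tends to $(\hat s_j,\hat z_j)$. The next pair, scaled in the same way, tends to $-(\hat s_j',\hat B_{j+1}\hat s_j')$, which leaves $\hat B_{j+1}$ unchanged. For small $\zeta$ we therefore have

$$\|z_k-s_k\|\le4\tau\|s_k\|,\qquad\|B_ks_k-s_k\|\le4\tau\|s_k\|\qquad(k<N). \tag{14}$$

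Since $g_{k+1}=z_k-B_ks_k$, these bounds imply $\|s_{k+1}\|\le\|s_k\|/5$ for $k+1<N$. Also $\|d_N\|/\|s_{N-1}\|\to0$. Fix $\zeta$ so small that (14) holds, $\|d_N\|\le\|s_{N-1}\|/10$, and the unit vectors $\hat g,\hat d$ along $g_N,d_N$ satisfy $\hat g^T\hat d>-\tau$.

*The function.* The balls centered at $x_k$, with radii $\|s_k\|/4$ for $k<N$ and $\|s_{N-1}\|/4$ for $k=N$, are disjoint. Let $\chi_k$ be rescaled copies of a fixed smooth radial cutoff, supported in these balls and equal to 1 on the concentric balls of half the radius. Put $f_k=\sum_{j=k}^{N-1}(s_j-z_j)$, so that $\|f_k\|\le5\tau\|s_k\|$. Define

$$\begin{aligned}F(x)={}&g_N^T(x-x_N)+\tfrac12\|x-x_N\|^2+\sum_{k<N}\chi_k(x)\,f_k^T(x-x_k)\\&+\tau\chi_N(x)\,[\hat g^T(x-x_N)]\,[\hat d^T(x-x_N)].\end{aligned}$$

Then $\nabla F(x_k)=g_k$ for $k\le N$, $\nabla^2F(x_0)=I$, and $\|\nabla^2F-I\|\le C\tau\le\varepsilon$ by the choice of $\tau$. By (12) and (14), the first $N$ unit steps are accepted.

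On the segment $[x_N,x_N+d_N]$ the Hessian is the constant matrix $H=I+\tau(\hat g\hat d^T+\hat d\hat g^T)$, and

$$\hat g^TH\hat d\ge\hat g^T\hat d+\tau>0.$$

Thus $D_N>0$, and $\theta(x_N+\alpha d_N)=\frac12\|g_N+\alpha Hd_N\|^2>\theta(x_N)$ for all $\alpha\in(0,1]$. ∎

Replacing $F(x)$ by $\lambda^2F(x/\lambda)$, $\lambda>0$, preserves the matrices, the Hessian bounds and every line search decision. The final gradient in (ii) can therefore be given any positive norm.

## CONCLUSIONS

No bound $\kappa>1$ on the condition number restores the descent property used in [1], even for smooth strongly convex objectives and an exact initial Hessian. With unit first trial steps, what remains as $\kappa\to1$ is a guarantee for order $(\kappa-1)^{-4}$ iterations, or $(\kappa-1)^{-5}$ in the plane, and these orders cannot be improved. On quadratics with $B_0=\beta I\succeq Q$, Strang's bound is the sharp limit for a guarantee that covers all step lengths. By Lemma 1, A1–A4 do not ensure that the filter method with fixed barrier parameter reaches a stationary point.

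We have not determined the exact threshold on quadratics when the first trial step is always 1. Theorem 2 shows that, for a fixed number of halvings and $n\ge3$, it cannot be a condition on $L/\ell$ alone.
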